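\documentclass[final,1p,times]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newdefinition{definition}{Definition}
\newdefinition{remark}{Remark}
\newproof{proof}{Proof}

\begin{document}

\begin{frontmatter}

\title{Singular Sets of Minimizers of Higher-Order\\
Variational Problems on Time Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider fixed-endpoint variational problems with nabla derivatives of
order $r$ on an arbitrary compact time scale, for $C^1$ Lagrangians that are
convex and superlinear in the highest derivative. We determine exactly which
sets occur as singular sets of minimizers, and hence where the
Euler-Lagrange equation can fail. The answer depends on $r$, and Tonelli's
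partial regularity theorem breaks down for every $r\ge2$. On the Cantor set
there is then a real analytic scalar Lagrangian whose unique minimizer is
singular at every point and satisfies the Euler-Lagrange equation on no
infinite interval.
\end{abstract}

\end{frontmatter}


\section{Introduction}

Bohner \cite{Bohner} opened the calculus of variations on time scales with an
Euler-Lagrange equation for problems of first order. Higher-order problems
were taken up by Ferreira and Torres \cite{FT} for delta derivatives, and by
Martins and Torres \cite{MT} for nabla derivatives:

\begin{theorem}[\cite{MT}]
\label{thm:MT}
Let $r\in\mathbb{N}$. If $r>1$, assume the condition $(H)$ that
$\rho(t)=a_1t+a_0$ with $a_1>0$. For sufficiently smooth $L$, a weak local
minimizer $y\in C^{2r}$ of
$$
\int L\bigl(t,y^{\rho^r}(t),y^{\rho^{r-1}\nabla}(t),\ldots,y^{\nabla^r}(t)\bigr)\nabla t ,
$$
with $y,\ldots,y^{\nabla^{r-1}}$ prescribed at both ends, satisfies
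$\sum_{i=0}^r(-1)^ia_1^{-i(i-1)/2}L_{u_i}^{\nabla^i}=0$.
\end{theorem}

This result restricts both the time scale and the minimizer. The first
restriction has since been removed. Ferreira, Malinowska and Torres \cite{FMT}
obtained an integral form of the equation on every time scale, for delta
problems without shifts, and Bourdin and Tr\'elat \cite{BT} proved a general
maximum principle. The second restriction remains: in all these works the
highest derivative of the minimizer is assumed to be bounded, while the direct
method only makes it integrable. Already for $\mathbb{T}=\mathbb{R}$ a
minimizer may violate the Euler-Lagrange equation \cite{BM}; see
\cite{Sarychev} for singular examples of second order. Call a point
\emph{singular} if the highest derivative is essentially unbounded in all its
neighborhoods. On the real line such points are rare:

\begin{theorem}[\cite{Tonelli,CV85,CV90,Davie}]
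\label{thm:classical}
Let $\mathbb{T}=\mathbb{R}$ and let $L$ be smooth, and convex and superlinear
in the highest derivative. For every order $r$, the singular set of a minimizer
is closed and has measure zero. For $r=1$, every closed set of measure zero in
the interval of integration is the singular set of a minimizer for some such
$L$.
\end{theorem}

The first assertion goes back to Tonelli and is due to Clarke and Vinter in
this generality. The second is due to Davie; see also Gratwick \cite{Gratwick}.
Thus a classical minimizer satisfies the Euler-Lagrange equation on a dense
open set of full measure.

We find here what becomes of both assertions for every order and every time
scale. Let $I$ be a compact time scale interval. Two points of $I$ are in the
same \emph{block} if only finitely many points of $I$ lie between them. For
$C^1$ Lagrangians that are convex and superlinear in the highest derivative,
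we prove that the singular sets of minimizers of fixed-endpoint problems of
order $r$ are exactly the sets $S\subseteq I$ with the following property:
\begin{description}
\item[$(S_r)$] $S$ is closed and has Lebesgue measure zero. If a block $B$
meets $S$, then $B$ has at most $r$ points and $S\cap B$ is the set of all
points of $B$ that are not isolated in $I$.
\end{description}

For $r=1$ this excludes the endpoints of all gaps, and the classical picture
survives. For $r\ge2$ it does not. If $I$ is the Cantor set, then $S=I$ is
allowed. In that case we obtain a real analytic problem in which every
competitor, however close to the minimizer, costs a fixed amount more. No
variation of the minimizer is possible, and the Euler-Lagrange equation holds
on no infinite interval. Among infinite intervals $I$, a failure of this kind
occurs precisely on those of measure zero without $r+1$ consecutive points. So
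the distinction between $r=1$ and $r>1$ made in Theorem~\ref{thm:MT} reappears,
for a reason unrelated to the differentiability of $\rho$.

Necessity of $(S_r)$ comes from a truncation argument, in the spirit of the
direct proofs of Tonelli's theorem in \cite{CKOPW,Ferriero}. For sufficiency
we borrow Davie's strategy \cite{Davie} of trapping all functions of low energy
near a fixed singular function. The new difficulty is that the highest
derivative can be changed cheaply across a gap, and gaps may be dense. We
overcome it by counting sign changes and by reversing the sign of the highest
derivative on a sequence of shrinking intervals. To our knowledge, sufficiency
for $r\ge2$ is new even when $\mathbb{T}=\mathbb{R}$.

Section~\ref{sec:pr} fixes the notation. Section~\ref{sec:mr} contains the
results. Necessity of $(S_r)$ is proved in \S\ref{sub:reg}
(Theorem~\ref{thm:reg}), and sufficiency in \S\ref{sub:rigid} and
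\S\ref{sub:sing} (Theorem~\ref{thm:sing}). In \S\ref{sub:cons} we classify time
scales by the validity of the Euler-Lagrange equation
(Corollary~\ref{cor:valid} and Theorem~\ref{thm:total}) and give examples.


\section{Preliminary results}
\label{sec:pr}

We use the standard notation $\sigma$, $\rho$, $\nu(t)=t-\rho(t)$ and
$f^\rho=f\circ\rho$; see \cite{BP}. Fix a time scale $\mathbb{T}$, points $a<b$
of $\mathbb{T}$, and integers $r,N\ge1$. Intervals are time scale intervals with
endpoints in $\mathbb{T}$, and $I=[a,b]$. Topological terms refer to $I$. The
Lebesgue measure of $E$ is $|E|$.

For a real $x$ between $a$ and $b$, let $\lceil x\rceil$ be the least point of
$I$ that is not smaller than $x$. The nabla measure $\mu$ is the image of
Lebesgue measure under $x\mapsto\lceil x\rceil$. Thus
$$
\mu(E)=|E|+\sum_{t\in E\setminus\{a\}}\nu(t),\qquad
\int_c^df(t)\nabla t=\int_{(c,d]}f\,d\mu=\int_c^df(\lceil x\rceil)\,dx .
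$$
The spaces $L^p$, essential bounds and the abbreviation ``a.e.'' refer to
$\mu$. A statement that holds a.e.\ therefore holds at every left-scattered
point of $(a,b]$.

\begin{definition}
A \emph{trajectory} on $[c,d]\subseteq I$, with \emph{control}
$u\in L^1((c,d],\mathbb{R}^N)$, is a tuple $Y=(y_0,\ldots,y_{r-1})$ such that,
with $y_r=u$,
$$
y_i(t)=y_i(c)+\int_c^ty_{i+1}(s)\nabla s,\qquad t\in[c,d],\quad 0\le i<r .
$$
\end{definition}

In other words, $y_i=y^{\nabla^i}$ for a function $y$ whose derivative of order
$r-1$ is absolutely continuous. Trajectories are continuous, and $\|Y\|$
denotes the maximum of $|Y|$. If $Y(c)$ is fixed, weak convergence of controls
in $L^2$ implies uniform convergence of trajectories. We write
$Z=(z_0,\ldots,z_{r-1})$ for a difference of trajectories and $e$ for its
control.

Let $h_0(t,s)$ be $1$ if $s\le t$ and $0$ otherwise. For $j\ge1$ put
$$
h_j(t,s)=\mu^{\otimes j}\{(\tau_1,\ldots,\tau_j):s\le\tau_1\le\cdots\le\tau_j\le t\}.
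$$
If $Z$ is a trajectory on $[c,d]$ with $Z(c)=0$, Fubini's theorem gives
\begin{equation}
\label{eq:cauchy}
z_{r-1-j}(t)=\int_c^dh_j(t,s)e(s)\nabla s,\qquad 0\le j<r,
\end{equation}
and here $0\le h_j(t,s)\le(d-c)^j$.

For $t\in(a,b]$ we shall need the vector of shifted derivatives
$$
X(t)=\bigl(y_0(\rho^r(t)),\,y_1(\rho^{r-1}(t)),\ldots,\,y_{r-1}(\rho(t))\bigr).
$$
Values to the left of $a$, if any occur, are determined by $Y(a)$ through the
identity $y_i^\rho=y_i-\nu y_{i+1}$. Repeated use of the same identity shows
that
\begin{equation}
\label{eq:shift}
X(t)=A(t)\,Y(\rho(t)),
\end{equation}
where the matrix $A(t)$ is triangular with unit diagonal and its entries are
polynomials in $\nu(\rho(t)),\ldots,\nu(\rho^{r-1}(t))$. So $A$ is bounded and
Borel, and each $A(t)$ is invertible.

A function \emph{has one sign} on a set if it is a.e.\ nonnegative or a.e.\
nonpositive there. The next lemma is a form of Rolle's theorem.

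\begin{lemma}
\label{lem:rolle}
Let $N=1$ and let $Z$ be a trajectory with $Z(c)=Z(d)=0$. If $(c,d]$ is the
union of at most $r$ consecutive intervals on each of which $e$ has one sign,
then $Z=0$ on $[c,d]$ and $e=0$ a.e.\ on $(c,d]$.
\end{lemma}

\begin{proof}
Let $i<r$, and suppose that $z_i$ takes nonzero values of alternating sign at
points $t_1<\cdots<t_m$. Then the integrals of $z_{i+1}$ over
$(c,t_1],(t_1,t_2],\ldots,(t_m,d]$ are nonzero and alternate in sign. So
$z_{i+1}$ alternates at $m+1$ points, which can be chosen outside any given
$\mu$-null set. If $z_0\ne0$, it follows that $z_r=e$ alternates at $r+1$ such
points, contrary to the hypothesis. Hence $z_0=0$. Every point of $(c,d]$ lies
in the support of $\mu|_{(c,d]}$, so successively $z_1=\cdots=z_{r-1}=0$ and
$e=0$ a.e.
\end{proof}

Finally, let $B$ be a finite block. Then $\min B$ is left-dense or equal to
$a$, and $\max B$ is right-dense or equal to $b$. In particular, if $I$ is
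infinite, $B$ contains a non-isolated point. An \emph{interval around $B$} is an
interval $[\alpha,\beta]\supseteq B$ with $\alpha<\min B$ unless $a\in B$, and
$\beta>\max B$ unless $b\in B$. These intervals form a base of neighborhoods of
$B$.


\section{Main results}
\label{sec:mr}

We study the problem
\begin{equation}
\label{P}
\tag{P}
\mathcal{L}[Y]=\int_a^bL\bigl(t,X(t),u(t)\bigr)\nabla t\longrightarrow\min,
\qquad Y(a)=Y_a,\quad Y(b)=Y_b .
\end{equation}
Every trajectory on $I$ with these boundary values is \emph{admissible}. A
\emph{minimizer} is an admissible trajectory at which $\mathcal{L}$ is finite
and least. Throughout, the Lagrangian $L(t,u_0,\ldots,u_r)$ satisfies the usual
hypotheses of the direct method:
\begin{enumerate}
\item $L$ and its partial derivatives $L_{u_0},\ldots,L_{u_r}$ are continuous
on $I\times(\mathbb{R}^N)^{r+1}$;
\item $L$ is convex in $u_r$;
\item $L\ge\theta(|u_r|)$, where $\theta$ is bounded below and
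$\theta(x)/x\to\infty$ as $x\to\infty$.
\end{enumerate}
We abbreviate $L(t,X(t),u(t))$ to $L[Y](t)$, and likewise for other functions.

\begin{remark}
In \eqref{P} the derivatives are taken before the shifts, which makes sense on
every time scale. Under $(H)$ one has
$y^{\rho^{r-i}\nabla^i}=a_1^{i(r-i)}y^{\nabla^i\rho^{r-i}}$. The functional is
then that of \cite{MT}, up to constant factors in the arguments
$u_1,\ldots,u_{r-1}$. Our point $a$ is denoted there by $\sigma^{r-1}(a)$.
\end{remark}

\begin{definition}
A point of $I$ is \emph{regular} for $Y$ if $u$ is essentially bounded in some
neighborhood of it. The other points form the \emph{singular set} $S(Y)$.
\end{definition}

\begin{definition}
A trajectory $Y$ satisfies the \emph{Euler-Lagrange equation on $[c,d]$} if the
functions $L_{u_i}[Y]$ are integrable on $(c,d]$ and there are
$\gamma_0,\ldots,\gamma_{r-1}\in\mathbb{R}^N$ such that, for a.e.\ $s\in(c,d]$,
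\begin{equation}
\label{E}
\tag{E}
L_{u_r}[Y](s)+\sum_{i=0}^{r-1}\int_c^dh_{r-1-i}\bigl(\rho^{r-i}(t),s\bigr)\,
L_{u_i}[Y](t)\,\nabla t=\sum_{j=0}^{r-1}\gamma_jh_j(d,s).
\end{equation}
\end{definition}

As the next proof shows, \eqref{E} says that the first variation vanishes on
$[c,d]$. This is the condition from which the equation of Theorem~\ref{thm:MT}
is derived in \cite{MT}.

\begin{lemma}
\label{lem:EL}
A minimizer satisfies \eqref{E} on $[c,d]$ if and only if its control is
essentially bounded on $(c,d]$. Both statements hold if
$\sum_i|L_{u_i}|\le C(1+|u_r|)$ for $t\in[c,d]$, with $C$ locally bounded as a
function of $(u_0,\ldots,u_{r-1})$.
\end{lemma}

\begin{proof}
Suppose that $u$ is essentially bounded on $(c,d]$, or that the growth bound
holds. Let $e\in L^\infty((c,d])$ satisfy
$\int_c^dh_j(d,s)e(s)\nabla s=0$ for all $j<r$. By \eqref{eq:cauchy}, $e$ is the
control of a trajectory $Z$ that vanishes at $c$ and $d$. Extend $Z$ by zero.
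By \eqref{eq:shift}, the integrands of $Y$ and $Y+\varepsilon Z$ agree outside
$(c,d]$. Dominated convergence, \eqref{eq:cauchy} and Fubini's theorem give
$$
0=\frac{d}{d\varepsilon}\mathcal{L}[Y+\varepsilon Z]\Big|_{\varepsilon=0}
=\int_c^dF(s)\cdot e(s)\nabla s,
$$
where $F$ is the left side of \eqref{E}. A linear functional that vanishes on
the common kernel of finitely many others is a linear combination of them. This
gives \eqref{E}.

Conversely, \eqref{E} makes $L_{u_r}[Y]$ essentially bounded on $(c,d]$. By
convexity,
$$
\theta(|u|)\le L[Y]\le L(t,X,0)+L_{u_r}[Y]\cdot u\le C'(1+|u|)
$$
a.e.\ on $(c,d]$. Hence $u$ is essentially bounded there.
\end{proof}


\subsection{Partial regularity}
\label{sub:reg}

The following lemma cuts off the large values of the control and restores the
boundary conditions by a correction on a set $G$.

\begin{lemma}
\label{lem:trunc}
Let $Y$ be a minimizer and $M\ge1$. There is $\delta>0$ with the following
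property. Let $[c,d]\subseteq I$ have length $\ell=d-c>0$, let $G\subseteq(c,d]$
be measurable, and put $k(s)=(\ell^{-j}h_j(d,s))_{0\le j<r}$. Suppose that
\begin{enumerate}
\item[(i)] $|u|\le M$ a.e.\ on $G$, and $\int_c^d|u|\nabla t\le M\ell$;
\item[(ii)] the eigenvalues of $\mathcal{G}=\ell^{-1}\int_Gkk^T\,d\mu$ are at
least $1/M$;
\item[(iii)] $\mu((c,d]\setminus G)\le\delta$.
\end{enumerate}
Then $u$ is essentially bounded on $(c,d]$.
\end{lemma}

\begin{proof}
Let $R\ge M$, to be chosen below. Put
$$
T=\{t\in(c,d]:|u(t)|>R\},\qquad m=\int_T|u|\,d\mu\le M\ell .
$$
Define $w=0$ outside $G$ and
$$
w(s)=\ell^{-1}\int_Tk(s)^T\mathcal{G}^{-1}k(t)\,u(t)\,d\mu(t),\qquad s\in G .
$$
Since $|k|^2\le r$, we have $|w|\le rMm/\ell\le rM^2$ and
$\int|w|\,d\mu\le rMm$. The functions $w$ and $u\mathbf{1}_T$ have the same
integrals against the components of $k$. By \eqref{eq:cauchy}, the control
$\tilde u=u-u\mathbf{1}_T+w$ therefore defines an admissible trajectory
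$\tilde Y$, equal to $Y$ outside $(c,d)$.

Below, $C_1,\ldots,C_4$ depend on $M$, $Y$ and the problem, but not on $R$, $c$,
$d$ or $G$. By \eqref{eq:cauchy} and \eqref{eq:shift},
$|\tilde X-X|\le C_1m\le C_1M(b-a)$. The difference $L[\tilde Y]-L[Y]$ vanishes
outside $(c,d]$, and we estimate it on three parts of $(c,d]$.

On $G$ both controls are bounded by $M+rM^2$. The difference is at most
$C_2(|w|+m)$, and its integral is at most $C_3m$.

On $T$ we have $\tilde u=0$ a.e., so the difference is at most
$C_4-\theta(|u|)$. Fix $R$ so large that this is at most $-(C_3+2)|u|$ whenever
$|u|>R$. The integral over $T$ is then at most $-(C_3+2)m$.

On the remaining part $\tilde u=u$ and $|u|\le R$. The difference is at most
$C_5m$, where $C_5>0$ also depends on $R$. With $\delta=1/C_5$ its integral is at
most $m$.

Altogether $\mathcal{L}[\tilde Y]\le\mathcal{L}[Y]-m$. Hence $m=0$, that is,
$|u|\le R$ a.e.\ on $(c,d]$.
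\end{proof}

\begin{lemma}
\label{lem:prop}
Let $Y$ be a minimizer. If $[c',d']$ has more than $r$ points and $u$ is
essentially bounded on $(c',d']$, then every point of $[c',d']$ is regular.
\end{lemma}

\begin{proof}
Split $G=(c',d']$ into $r$ consecutive intervals $G_1,\ldots,G_r$ of positive
measure. Apply Lemma~\ref{lem:rolle} to scalar controls that are constant on
each $G_l$. It shows that the $r\times r$ matrix with entries
$\int_{G_l}h_j(d',s)\,d\mu(s)$ is nonsingular. So the functions
$h_j(d',\cdot)$, $j<r$, are linearly independent in $L^2(G)$.

Let $[c,d]$ be a neighborhood of $[c',d']$ that shrinks to $[c',d']$. We take
$c=c'$ if $c'$ is left-scattered or equal to $a$, and $d=d'$ if $d'$ is
right-scattered or equal to $b$. Then $h_j(d,\cdot)\to h_j(d',\cdot)$ uniformly
on $G$, and $d-c\to d'-c'>0$. So (i) and (ii) of Lemma~\ref{lem:trunc}
eventually hold with a fixed $M$, while $\mu((c,d]\setminus G)\to0$. That lemma
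gives the conclusion.
\end{proof}

\begin{theorem}[partial regularity]
\label{thm:reg}
The singular set of every minimizer of \eqref{P} satisfies $(S_r)$. The
minimizer satisfies \eqref{E} on every interval $[c,d]$ that is disjoint from
this set.
\end{theorem}

\begin{proof}
By definition, $S=S(Y)$ is closed and contains no isolated point of $I$. The
last assertion follows from compactness and Lemma~\ref{lem:EL}.

If a block has more than $r$ points, each of its points lies in an interval
with exactly $r+1$ points, and is regular by Lemma~\ref{lem:prop}. Now let $B$
be a finite block with a regular non-isolated point. Enlarging $B$ slightly
beyond that point, we get an infinite interval on which $u$ is essentially
bounded. By Lemma~\ref{lem:prop}, all points of $B$ are regular. This proves
the condition on blocks.

It remains to show that $|S|=0$. Let $t_0$ be a point of Lebesgue density of $I$
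and a Lebesgue point of $x\mapsto|u(\lceil x\rceil)|$. Lebesgue almost every
point of $I$ is of this kind. Let $c<t_0<d$ tend to $t_0$ in $I$, and put
$\ell=d-c$. Then $\int_c^d|u|\nabla t\le M_0\ell$ for some constant $M_0>0$, and
the longest gap of $[c,d]$ has length $\eta\ell$ with $\eta\to0$. The set
$G=\{t\in(c,d]:|u(t)|\le2M_0\}$ has $\mu(G)\ge\ell/2$.

The $j$-tuples in $(c,d]^j$ with two equal coordinates have measure at most
$j^2\eta\ell^j$. By symmetry,
$h_j(d,s)=(d-\rho(s))^j/j!+O(\eta\ell^j)$. Therefore
$$
\ell^{-j}h_j(d,\lceil x\rceil)=\frac1{j!}\Bigl(\frac{d-x}{\ell}\Bigr)^j+O(\eta),
\qquad c<x\le d .
$$
Consider the polynomials $p(x)=\sum_{j<r}\xi_jx^j/j!$ with $|\xi|=1$. They form a
compact family not containing $0$. So there is $c_r>0$ such that
$\int_Ep^2dx\ge c_r$ for all of them and all subsets $E$ of the real unit
interval with $|E|\ge1/2$. For small $\eta$, the eigenvalues of $\mathcal{G}$
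are thus at least $c_r/2$. Lemma~\ref{lem:trunc}, with
$M=\max\{1,2M_0,2/c_r\}$, applies once $\eta$ and $\ell$ are small. Hence $t_0$ is
regular.
\end{proof}


\subsection{Rigid controls}
\label{sub:rigid}

In this subsection and the next, $N=1$ and $S$ is a nonempty set satisfying
$(S_r)$. Let $\hat S$ be the union of the blocks that meet $S$. It is obtained
from $S$ by adding isolated points, so $|\hat S|=0$. It is closed, because these
blocks are finite and the diameters of distinct blocks tend to zero.

The restriction of $\mu$ to $\hat S$ is purely atomic. Hence there are open sets
$U_n\supseteq\hat S$ and finite sets $F_n$ with
$\mu(U_n\setminus F_n)\le4^{-n}$. Put
$\lambda=1+\sum_{n\ge1}\mathbf{1}_{U_n\setminus F_n}$. We use only these
properties of $\lambda$:
\begin{equation}
\label{eq:lambda}
\lambda\in L^2,\qquad \lambda(t)\in\mathbb{N}\ \text{ a.e.},\qquad
\lim_{t\to s,\ t\ne s}\lambda(t)=\infty\ \text{ for all }s\in S .
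\end{equation}
Let $\mathcal{X}$ be the set of measurable $v$ with $|v|=\lambda$ a.e. It is a
complete metric space under the $L^2$ distance.

\begin{definition}
Let $v\in\mathcal{X}$, let $W=[\alpha,\beta]$, and let $B$ be a finite set. A
\emph{$(B,W)$-variation} of $v$ is a trajectory $Z$ on $W$, with control $e$,
such that $Z(\alpha)=Z(\beta)=0$, $\|Z\|\le1$ and, a.e.\ on
$(\alpha,\beta]\setminus B$,
\begin{equation}
\label{eq:var}
|v+e|\le\lambda,\qquad\text{and}\qquad |v+e|\le\lambda/2\ \text{ where }Z^\rho\ne0 .
\end{equation}
Let $\omega_{B,W}(v)$ be the supremum of $\|Z\|$ over these variations. We call
$v$ \emph{$(B,W)$-rigid} if $\omega_{B,W}(v)=0$.
\end{definition}

Condition \eqref{eq:var} implies that, a.e.\ on $(\alpha,\beta]\setminus B$,
\begin{equation}
\label{eq:sign}
ve\le0,\qquad\text{and}\qquad|e|\ge1/2\ \text{ where }Z^\rho\ne0 .
\end{equation}
If a variation vanishes at $c$ and $d$, replacing it by zero outside $[c,d]$
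gives another variation. So if $v$ is not rigid, it has a variation for which
$\{Z\ne0\}$ is a nonempty interval $(c,d)$.

\begin{lemma}
\label{lem:usc}
The function $\omega_{B,W}$ is upper semicontinuous on $\mathcal{X}$.
\end{lemma}

\begin{proof}
Let $v_k\to v$, and let $Z_k$ be a variation of $v_k$. Then $|e_k|\le2\lambda$
outside $B$, and $|e_k(t)|\le2/\nu(t)$ at the left-scattered points $t$ of $B$.
Along a subsequence, $e_k\to e$ weakly in $L^2$ and $Z_k\to Z$ uniformly. The
first inequality in \eqref{eq:var} passes to weak limits. So does the second on
each set $\{|Z^\rho|>\eta\}$ with $\eta>0$, because $Z_k^\rho\ne0$ on that set
for large $k$. Hence $Z$ is a variation of $v$, and $\|Z_k\|\to\|Z\|$.
\end{proof}

\begin{proposition}
\label{prop:rigid}
There is $u_*\in\mathcal{X}$ such that, for every block $B\subseteq\hat S$, the
control $u_*$ is $(B,W)$-rigid for some interval $W$ around $B$.
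\end{proposition}

\begin{proof}
Call $v\in\mathcal{X}$ \emph{simple} if $(a,b]$ is a finite union of intervals
$(c,d]$ on each of which $v$ has one sign. Call a simple $v$ \emph{adapted} to a
block $B\subseteq\hat S$ in each of the following cases:
\begin{itemize}
\item $B$ has fewer than $r$ points;
\item $B$ contains $a$ or $b$;
\item the signs $\varepsilon_-$ and $\varepsilon_+$ of $v$ just to the left and
just to the right of $B$ satisfy $\varepsilon_+\ne(-1)^r\varepsilon_-$.
\end{itemize}

\emph{Step 1: if $v$ is adapted to $B$, it is $(B,W)$-rigid for some $W$ around
$B$.} Choose $W=[\alpha,\beta]$ so that $v$ has one sign on $(\alpha,\min B]$ and
one sign on $(\max B,\beta]$. Split $(\alpha,\beta]$ into these two pieces and
the points of $B$ other than $\min B$. Since $\mu(\{\min B\})=0$,
\eqref{eq:sign} shows that the control $e$ of a variation has one sign on each
piece. In the first two cases there are at most $r$ nonempty pieces. Otherwise
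there are $r+1$, and the outer ones have signs $-\varepsilon_-$ and
$-\varepsilon_+$. These $r+1$ signs cannot alternate, so two adjacent pieces can
be merged. In all cases Lemma~\ref{lem:rolle} gives $Z=0$.

\emph{Step 2: reversing a sign.} Let $B\subseteq\hat S$ be a block with at least
two points, so that $r\ge2$. Suppose that $v$ is simple and not adapted to $B$.
The point $g=\min B$ is left-dense and right-scattered. For $g'<g$, let $v'$ be
$v$ with its sign reversed on $(g',g]$. Then $v'$ is simple and adapted to $B$,
and $v'\to v$ as $g'\uparrow g$. We claim:

\emph{If $v$ is $(B',W')$-rigid and $B'\cap B=\emptyset$, then $v'$ is
$(B',W')$-rigid for all $g'$ close to $g$.}

Fix $g''<g$ such that $v$ has one sign on $(g'',g]$ and $[g'',g]$ does not meet
$B'$. Let $g''<g'<g$. Suppose that $v'$ has a $(B',W')$-variation $Z$ with
$\{Z\ne0\}=(c,d)\ne\emptyset$. The interval $(c,d]$ meets $(g',g]$, since
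otherwise $Z$ would be a variation of $v$. So $c<g$ and $d>g'$. There are three
possibilities.
\begin{itemize}
\item If $d>g$, then $Z(g)\ne0$. The left-scattered point $\sigma(g)$ lies in
$B$, hence not in $B'$. By \eqref{eq:sign}, $|e(\sigma(g))|\ge1/2$. Therefore
$\|Z\|\ge(\sigma(g)-g)/4$.
\item If $c<g''$, then $Z^\rho\ne0$ on $(g'',g']$. There $e$ has one sign and
$|e|\ge1/2$. Therefore $\|Z\|\ge(g'-g'')/4$.
\item If $g''\le c<d\le g$, then $e$ has one sign on each of $(g'',g']$ and
$(g',g]$. As $r\ge2$, Lemma~\ref{lem:rolle} gives $Z=0$, which is excluded.
\end{itemize}
Thus $\omega_{B',W'}(v')$ is either zero or at least
$\frac14\min\{\sigma(g)-g,\,g'-g''\}$. By Lemma~\ref{lem:usc} it tends to zero as
$g'\uparrow g$. The claim follows.

\emph{Step 3: induction.} List as $B_1,B_2,\ldots$ the blocks in $\hat S$ with at
least two points. There are at most countably many, since each contains the
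endpoints of a gap. Put $B_0=\emptyset$, $W_0=I$, $v_0=\lambda$ and
$O_0=\mathcal{X}$. By \eqref{eq:sign} and Lemma~\ref{lem:rolle}, $v_0$ is
$(B_0,W_0)$-rigid.

Suppose that $v_{m-1}$ is simple, lies in the open set $O_{m-1}$, and is
$(B_j,W_j)$-rigid for all $j<m$. If it is adapted to $B_m$, let $v_m=v_{m-1}$.
Otherwise Step~2 gives a simple $v_m\in O_{m-1}$ that is adapted to $B_m$ and is
still $(B_j,W_j)$-rigid for all $j<m$. Step~1 gives an interval $W_m$ around
$B_m$ for which $v_m$ is $(B_m,W_m)$-rigid. By Lemma~\ref{lem:usc} there is an
open set $O_m\ni v_m$, of diameter at most $1/m$, such that
$$
\overline{O_m}\subseteq O_{m-1},\qquad
\omega_{B_j,W_j}<1/m\ \text{ on }O_m\quad(0\le j\le m).
$$
Let $u_*$ be the limit of the $v_m$, or the last $v_m$ if the list is finite.
Then $u_*$ is $(B_j,W_j)$-rigid for every $j$. A block with one point is
$\mu$-null, so the case $j=0$ covers all such blocks, with $W=I$.
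\end{proof}


\subsection{Problems with a prescribed singular set}
\label{sub:sing}

Let $Y_*$ be the trajectory on $I$ with control $u_*$ and $Y_*(a)=0$. In
\eqref{P} take $Y_a=0$ and $Y_b=Y_*(b)$. For an admissible $Y$ write $Z=Y-Y_*$.
Given $V\subseteq I$ and $n\ge1$, consider the constraint
\begin{equation}
\label{eq:constraint}
|u|\le\max\{n,\lambda\}\ \text{ a.e.\ on }V,\qquad
|u|\le n\ \text{ a.e.\ on }V\cap\{Z^\rho\ne0\}.
\end{equation}

\begin{lemma}
\label{lem:trap}
Let $n\ge1$ and let $V$ be a neighborhood of $\hat S$. There are
$\varepsilon\in(0,1/n]$ and a compact neighborhood $V'\subseteq V$ of $\hat S$,
lying within distance $1/n$ of $\hat S$, such that every admissible $Y$ with
$|Z|\le\varepsilon$ on $V$ has the following properties.
\begin{enumerate}
\item[(a)] For each $s\in S$, we have $|u|>n$ on a set of positive
$\mu$-measure within distance $2/n$ of $s$.
\item[(b)] If \eqref{eq:constraint} holds, then $Z=0$ on $V'$.
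\end{enumerate}
\end{lemma}

\begin{proof}
Call $[c,d]\subseteq V$ \emph{steep} if $|\int_c^du_*\nabla t|>n(d-c)$. Let
$s\in S$, and consider a side from which $I$ accumulates at $s$. On that side
there are steep intervals arbitrarily close to $s$ and not containing $s$.
Indeed, otherwise the primitive of $x\mapsto u_*(\lceil x\rceil)$, which is
affine on gaps, would be $n$-Lipschitz on a real one-sided neighborhood of $s$.
This contradicts \eqref{eq:lambda}.

Suppose that $[c,d]$ is steep and that
$2\varepsilon<|\int_c^du_*\nabla t|-n(d-c)$. Then $|Z|\le\varepsilon$ on $V$
forces $|u|>n$ on a subset of $(c,d]$ of positive measure. If
\eqref{eq:constraint} also holds, $Z$ must vanish somewhere in $[c,d]$. We shall
use finitely many steep intervals, and we take $\varepsilon$ small enough for
all of them.

For (a), cover $S$ by finitely many open balls of radius $1/n$ centered in $S$,
and choose a steep interval in each ball.

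For (b), let $B\subseteq\hat S$ be a block and let $W$ be given by
Proposition~\ref{prop:rigid}. By $(S_r)$ and \eqref{eq:lambda}, there is an
interval $W'\subseteq V\cap W$ around $B$ with $\lambda\ge2n$ on
$W'\setminus B$. Choose a steep interval in $W'\setminus B$ on each side of $B$,
omitting the left one if $a\in B$ and the right one if $b\in B$. Let $O_B$ be
the set of points to the right of the left interval and to the left of the right
one; an omitted interval imposes no condition. Then $O_B$ is an open
neighborhood of $B$ contained in $W'$.

Assume \eqref{eq:constraint}. Then $Z$ has a zero in each chosen interval, and
$Z(a)=Z(b)=0$. So $Z$ vanishes at points $c'<d'$ with
$O_B\subseteq[c',d']\subseteq W'$. Since $n\le\lambda/2$ on $W'\setminus B$, the
trajectory equal to $Z$ on $[c',d']$ and to zero elsewhere is a
$(B,W)$-variation of $u_*$. Hence $Z=0$ on $O_B$. Finitely many of the sets
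$O_B$ cover $\hat S$. We use only their steep intervals, and take $V'$ inside
their union.
\end{proof}

\begin{theorem}[prescribed singular sets]
\label{thm:sing}
Let $S\subseteq I$ satisfy $(S_r)$ and let $\Gamma>0$. There is a problem
\eqref{P} with $N=1$ and
$$
L\in C^\infty(\mathbb{R}^{r+2}),\qquad L\ge u_r^2,\qquad L_{u_ru_r}\ge2,
$$
such that:
\begin{enumerate}
\item a minimizer exists, and every minimizer has singular set $S$;
\item all admissible $Y$ with $\mathcal{L}[Y]\le\min\mathcal{L}+\Gamma$ are
singular at every point of $S$, and they agree with one another on every block
that meets $S$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $S=\emptyset$, take $L=u_r^2$ and zero boundary values. Otherwise we use the
objects constructed above. Put $C=\|\lambda\|_{L^2}^2+1+\Gamma$. Let
$\mathcal{K}$ be the set of admissible trajectories with
$\|u\|_{L^2}^2\le C$. It is compact and metrizable in the weak topology of the
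controls, and in this topology $Y$ and $X$ vary continuously in the uniform
norm.

Put $V_0=V_1=I$. For $n\ge1$, apply Lemma~\ref{lem:trap} to $n$ and $V_n$, and
call the results $\varepsilon_n$ and $V_{n+1}$. The sets
\begin{align*}
\mathcal{B}_0&=\{Y\in\mathcal{K}:\|Z\|\ge\varepsilon_1\},\\
\mathcal{B}_n&=\Bigl\{Y\in\mathcal{K}:\max_{V_n}|Z|\le\varepsilon_n,\
\max_{V_{n+1}}|Z|\ge\varepsilon_{n+1}\Bigr\},\qquad n\ge1,
\end{align*}
are compact. For each $n\ge0$ we construct a penalty that is large on
$\mathcal{B}_n$ and small at $Y_*$.

\emph{Step 1: one competitor.} Call $Q=D(t,u_0,\ldots,u_{r-1})\,\psi(u_r)$ a
\emph{term of level $n$} if $D$ is smooth with $0\le D\le1$, the function
$\psi\ge0$ is smooth, convex and Lipschitz, and $\psi(x)=0$ for $|x|<n$. For
every Borel set $K$, the functional $Y\mapsto\int_KQ[Y]\,d\mu$ is lower
semicontinuous on $\mathcal{K}$. Indeed, along a convergent sequence $D[Y]$
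converges uniformly and $\psi(u)$ stays bounded in $L^1$, and $\psi$ is convex.

We claim that for each $Y\in\mathcal{B}_n$ there are a compact $K\subseteq V_n$
and a term $Q$ of level $n$ with
\begin{equation}
\label{eq:separate}
\int_KQ[Y_*]\,d\mu=0<\int_KQ[Y]\,d\mu .
\end{equation}
For $\kappa\ge1$, let $\psi_\kappa\ge0$ be smooth, convex and Lipschitz, with
zero set $\{|x|\le\kappa\}$.

Let $n\ge1$. By Lemma~\ref{lem:trap}(b), $Y$ violates \eqref{eq:constraint} with
$V=V_n$. If it violates the first inequality, there is a compact set
$K\subseteq V_n$ of positive measure on which $\max\{n,\lambda\}$ is a constant
$\kappa$ and $|u|>\kappa$. Take $Q=\psi_\kappa$. If it violates the second, then
by \eqref{eq:shift} we have $|u|>n$ and $X\ne X_*$ on a subset of $V_n$ of
positive measure. By Lusin's theorem this subset contains a compact $K$ of
positive measure such that $X_*|_K$ is continuous. Take $Q=D\psi_n$, where the
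zero set of $D$ is the graph of $X_*|_K$.

Let $n=0$. Then $Z(t)\ne0$ for some $t<b$. So $Z^\rho\ne0$ at $\sigma(t)$ if $t$
is right-scattered, and on an interval $(t,t']$ if $t$ is right-dense. In both
cases $X\ne X_*$ on a set of positive measure. Choose $K$ and $D$ as before, and
$\psi=1$. This proves the claim.

\emph{Step 2: the penalty.} By compactness and lower semicontinuity, there are
finitely many pairs $(K_l,Q_l)$ as in \eqref{eq:separate} and a constant $c_n>0$
such that
$$
c_n\sum_l\int_{K_l}Q_l[Y]\,d\mu>C\qquad\text{for all }Y\in\mathcal{B}_n .
$$
With these fixed, choose smooth functions $0\le\phi_l\le1$ on $\mathbb{R}$, equal
to $1$ on $K_l$ and supported within distance $\eta\le1/(n+1)$ of $K_l$. Put
$P_n=c_n\sum_l\phi_l(t)Q_l$, with $P_n=0$ if $\mathcal{B}_n$ is empty. By
\eqref{eq:separate} and dominated convergence,
$\int_a^bP_n[Y_*]\nabla t\to0$ as $\eta\to0$. So, for small $\eta$,
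\begin{equation}
\label{eq:penalty}
\int_a^bP_n[Y_*]\nabla t\le2^{-n-1},\qquad
\int_a^bP_n[Y]\nabla t>C\quad\text{for }Y\in\mathcal{B}_n .
\end{equation}

\emph{Step 3: the Lagrangian.} Define
$$
L=u_r^2+\sum_{n=0}^\infty P_n .
$$
Since $P_n=0$ for $|u_r|<n$, the sum is locally finite. Thus $L$ is smooth,
$L\ge u_r^2$ and $L_{u_ru_r}\ge2$. By \eqref{eq:penalty},
$\mathcal{L}[Y_*]\le C-\Gamma$. The functional $\mathcal{L}$ exceeds $C$ outside
$\mathcal{K}$. On $\mathcal{K}$ it is a sum of nonnegative lower semicontinuous
functionals. So a minimizer exists, and $\min\mathcal{L}+\Gamma\le C$.

Let $Y$ be admissible with $\mathcal{L}[Y]\le C$. Then $Y\in\mathcal{K}$, and by
\eqref{eq:penalty} it lies in no $\mathcal{B}_n$. By induction,
$|Z|<\varepsilon_n$ on $V_n$ for all $n\ge1$. Hence $Y=Y_*$ on $\hat S$, and
Lemma~\ref{lem:trap}(a) gives $S\subseteq S(Y)$. This proves assertion 2.

Finally, let $Y$ be a minimizer and $t_0\notin S$. If $t_0$ is isolated, it is
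regular. Otherwise $t_0\notin\hat S$, so $t_0$ has a neighborhood $[c,d]$ at
positive distance from $\hat S$. The sets $V_n$ shrink to $\hat S$, so all but
finitely many $P_n$ vanish for $t\in[c,d]$. The growth bound of
Lemma~\ref{lem:EL} therefore holds on $[c,d]$, and $t_0$ is regular. Thus
$S(Y)=S$.
\end{proof}


\subsection{Validity of the Euler-Lagrange equation}
\label{sub:cons}

Theorems~\ref{thm:reg} and \ref{thm:sing} together show that $(S_r)$
characterizes singular sets. We can now decide on which time scales the
Euler-Lagrange equation needs no a priori bound on the minimizer.

\begin{corollary}
\label{cor:valid}
Let $I$ be infinite, and consider all problems \eqref{P} of order $r$ on $I$.
\begin{enumerate}
\item All minimizers satisfy \eqref{E} on $I$ if and only if every block has
more than $r$ points.
\item All minimizers have a dense set of regular points if and only if $r=1$ or
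every nonempty open subset of $I$ has an isolated point or positive Lebesgue
measure.
\end{enumerate}
\end{corollary}

\begin{proof}
If every block has more than $r$ points, only the empty set satisfies $(S_r)$.
Otherwise, the non-isolated points of a block with at most $r$ points form a
nonempty set satisfying $(S_r)$. With Lemma~\ref{lem:EL}, this gives assertion 1.

Suppose that a singular set contains a nonempty open set $O$. Then $|O|=0$ and
$O$ has no isolated point. Such a set contains both endpoints of a gap, so
$r\ge2$. Conversely, let $r\ge2$ and let $O$ be a nonempty open set with $|O|=0$
and no isolated point. Every nonempty open subset of $O$ is uncountable. So $O$
contains an interval $[c,d]$, with $a<c<d<b$, whose endpoints are dense on both
sides. The blocks meeting $[c,d]$ lie in it and have at most two points. Hence
$S=[c,d]$ satisfies $(S_r)$ and has nonempty interior.
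\end{proof}

On an interval with at most $r+1$ points, Lemma~\ref{lem:rolle} leaves no
nonzero variation, so \eqref{E} imposes nothing. This corresponds to the trivial
case of $2r$ points noted in \cite{MT}. The last theorem describes the time
scales on which \eqref{E} can fail on all other intervals at once.

\begin{theorem}[total failure of the Euler-Lagrange equation]
\label{thm:total}
Let $I$ be infinite. The following statements are equivalent.
\begin{enumerate}
\item[(i)] $|I|=0$ and every block has at most $r$ points.
\item[(ii)] For every $\Gamma>0$ there is a problem \eqref{P} with $N=1$ and a
real analytic $L$ satisfying $L\ge u_r^2-1$ and $L_{u_ru_r}\ge1$, whose
minimizer $Y_*$ is singular at every non-isolated point of $I$ and satisfies
$$
\mathcal{L}[Y]\ge\mathcal{L}[Y_*]+\Gamma\qquad\text{for all admissible }Y\ne Y_* .
$$
\item[(iii)] Some problem \eqref{P} has a minimizer that satisfies \eqref{E} on
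no interval with more than $r+1$ points.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (i). The set $S$ of non-isolated points satisfies $(S_r)$ and meets every
block. Apply Theorem~\ref{thm:sing} with $\Gamma+2(b-a)$ in place of $\Gamma$. We
get a smooth Lagrangian and a minimizer $Y_*$ with $S(Y_*)=S$, and every other
admissible trajectory costs at least $\Gamma+2(b-a)$ more. By Whitney's
approximation theorem \cite{Whitney}, a $C^2$ function on a Euclidean space can
be approximated by real analytic functions, uniformly on the whole space and
together with its derivatives of order at most two. Replace the Lagrangian by
such an approximation with error at most $1$. Each value of the functional
changes by at most $b-a$, and (ii) follows.

Assume (ii), and suppose that $Y_*$ satisfies \eqref{E} on an interval $[c,d]$
with more than $r+1$ points. By Lemma~\ref{lem:EL}, its control is essentially
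bounded on $(c,d]$. The space $L^\infty((c,d])$ has dimension greater than $r$.
So there is a nonzero trajectory $Z$ with bounded control that vanishes outside
$(c,d)$. Then $\mathcal{L}[Y_*+\varepsilon Z]\to\mathcal{L}[Y_*]$ as
$\varepsilon\to0$, contrary to (ii). This proves (iii).

Suppose that (i) fails, and consider any minimizer. If there is an infinite
block, it contains an interval with $r+2$ points. Otherwise $|I|>0$ or some
finite block has more than $r$ points. Then Theorem~\ref{thm:reg} provides a
regular non-isolated point. In every case the control is essentially bounded on
an interval with more than $r+1$ points. By Lemma~\ref{lem:EL}, (iii) fails.
\end{proof}

We close by reading off the results for the Cantor set and for the $q$-calculus.

\begin{corollary}[the Cantor set]
\label{cor:cantor}
Let $I$ be the middle-thirds Cantor set. For $r=1$, every minimizer of \eqref{P}
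is regular on a dense open set of full nabla measure. For each $r\ge2$, there is
a scalar problem \eqref{P}, with $L$ real analytic and $L_{u_ru_r}\ge1$, whose
unique minimizer is singular at every point and satisfies \eqref{E} on no
infinite interval.
\end{corollary}

\begin{proof}
The blocks are single points and pairs of endpoints of a gap. The latter
points are dense and carry all of $\mu$. Apply Theorems~\ref{thm:reg} and
\ref{thm:total}.
\end{proof}

\begin{remark}
For $r\ge3$ the minimizer in Corollary~\ref{cor:cantor} can be written down. Let
$\lambda=k$ at the right endpoints of the gaps of length $3^{-k}$, and
$\lambda=\infty$ at the other points. Then \eqref{eq:lambda} holds. All blocks
have fewer than $r$ points, so no sign is reversed in
Proposition~\ref{prop:rigid}, and $y_*^{\nabla^r}=\lambda$ a.e.
\end{remark}

\begin{remark}
Every order $k\ge2$ is the threshold for some time scale. Insert $k-2$ points in
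each gap of the Cantor set. The largest blocks then have $k$ points, so the
statements of Theorem~\ref{thm:total} hold exactly for $r\ge k$.
\end{remark}

\begin{corollary}[the $q$-calculus]
Let $q>1$ and $I=\{0\}\cup\{q^{-k}:k\in\mathbb{N}_0\}$, so that $(H)$ holds. For
every $r$, the singular set of a minimizer of \eqref{P} is $\emptyset$ or
$\{0\}$, and both cases occur for smooth scalar Lagrangians.
\end{corollary}

\begin{proof}
The blocks are $\{0\}$ and its complement, which is infinite. Apply
Theorems~\ref{thm:reg} and \ref{thm:sing}.
\end{proof}


\end{document}
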